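# Blind Separation of Non-negative Sources by Linear Programming: A Short Proof of Exact Recovery

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chan, Ma, Chi and Wang proposed CAMNS-LP, a randomized linear programming (LP) method for separating $N\ge 2$ non-negative, locally dominant sources of length $L$. They showed that it recovers every source with probability 1 from noise-free mixtures, provided that the mixing matrix has full column rank and unit row sums. This paper gives a short, self-contained proof. It rests on one observation: a source that has not yet been found almost surely ties with no other source in the LP objective. Uniqueness of the accepted solutions, correctness of the acceptance test and termination all follow together. The method needs at most $2(N-1)$ LPs and $O(LN^2)$ further operations. Under the original accounting for one LP ($L\gg N$, precision factor suppressed), this gives the original bound $O(L^{1.5}(N-1)^2)$.

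**Index Terms:** Blind separation, Non-negative sources, Local dominance, Linear program

## 1. INTRODUCTION

Non-negative blind source separation is the task of recovering non-negative signals from unknown linear mixtures of them. Convex analysis of mixtures of non-negative sources (CAMNS), due to Chan, Ma, Chi and Wang [1–3], does this without assuming statistical independence. It assumes *local dominance*: each source has a sample at which it alone is active. A condition of this kind is called separability in non-negative matrix factorization [4]. Under local dominance and standard mixing assumptions, the sources are the extreme points of a polyhedron computed from the observations [2]. The CAMNS-LP method [1] finds them by optimizing random linear functions that vanish on the sources already found. Vertex component analysis [5] had earlier used such directions to select vertices from a finite data set.

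The recovery guarantee for CAMNS-LP is Proposition 1 of [1]. It is derived there from five statements:

- a theorem on affine set construction, based on a best-fit problem;
- a theorem identifying the extreme points;
- a lemma for the first minimization;
- a counterpart for the first maximization, including distinctness of the two solutions;
- a further lemma for all later iterations.

The proof of the last lemma is deferred to the journal version [3], and is described as following the same idea as the first.

In this paper we prove the proposition from one description of the feasible set and one lemma on ties, both proved in a few lines. A single argument covers both LPs and every iteration. It needs no best-fit problem, no characterization of extreme points, and no sorting of objective values or case analysis of their signs.

The basic ingredients are due to Chan et al. Theorem 1 below combines what is needed from Theorems 1 and 2 of [1], which originate in [2]. Writing the LP in convex weights and excluding ties by a Gaussian calculation come from the Appendix of [1]. Our contribution is the form of the tie statement and the shorter deduction it permits. Our comparison is with the argument presented in [1]; we have not had access to the text of the proofs in [2, 3].

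## 2. SYSTEM MODEL

Let $\mathbf S=[\mathbf s_1,\dots,\mathbf s_N]\in\mathbb R^{L\times N}$ contain the sources, and let $\mathbf A\in\mathbb R^{M\times N}$ be the unknown mixing matrix. The observations are the columns of

$$\mathbf X=[\mathbf x_1,\dots,\mathbf x_M]=\mathbf S\mathbf A^T. \tag{1}$$

We write $\mathbf 1$ for an all-one vector and $\succeq$ for componentwise inequality. The assumptions are those of [1]:

**(A1)** Every source is nonzero and satisfies $\mathbf s_j\succeq\mathbf 0$.

**(A2)** For every $i$ there is an unknown index $\ell_i$ with $s_i[\ell_i]>0$ and $s_j[\ell_i]=0$ for all $j\ne i$.

**(A3)** $\mathbf A\mathbf 1=\mathbf 1$.

**(A4)** $M\ge N$ and $\operatorname{rank}\mathbf A=N$.

The entries of $\mathbf A$ may have either sign. As is implicit in [1], arithmetic and LP solutions are exact, and $N\ge2$. For $N=1$ there is nothing to separate, since (A3) gives $\mathbf x_1=\mathbf s_1$.

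## 3. CONVEX ANALYSIS OF THE MIXTURES: THE FEASIBLE SET

From the observations, CAMNS forms

$$\mathbf d=\tfrac1M\mathbf X\mathbf 1,\qquad \mathbf U=[\mathbf x_1-\mathbf d,\dots,\mathbf x_M-\mathbf d],$$

and the matrix $\mathbf C\in\mathbb R^{L\times(N-1)}$ of orthonormal eigenvectors for the $N-1$ largest eigenvalues of $\mathbf U\mathbf U^T$. All LPs are posed over the set

$$\mathcal S=\{\mathbf C\boldsymbol\alpha+\mathbf d \mid \boldsymbol\alpha\in\mathbb R^{N-1},\ \mathbf C\boldsymbol\alpha+\mathbf d\succeq\mathbf 0\}.$$

**Theorem 1.** (Feasible set [1, 2]) *Under (A1)–(A4), the sources are linearly independent and*

$$\mathcal S=\{\mathbf S\boldsymbol\theta\mid \boldsymbol\theta\succeq\mathbf 0,\ \mathbf 1^T\boldsymbol\theta=1\}. \tag{2}$$

*Proof.* The map $\boldsymbol\lambda\mapsto\mathbf A^T\boldsymbol\lambda$ is onto $\mathbb R^N$ by (A4), and it preserves the sum of the entries by (A3). Since $\mathbf d$ is an affine combination of the observations,

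$$\mathbf d+\operatorname{range}\mathbf U=\{\mathbf X\boldsymbol\lambda\mid\mathbf 1^T\boldsymbol\lambda=1\}=\{\mathbf S\boldsymbol\theta\mid\mathbf 1^T\boldsymbol\theta=1\}. \tag{3}$$

By (A2), each weight can be read from a single sample:

$$\theta_i=(\mathbf S\boldsymbol\theta)[\ell_i]\,/\,s_i[\ell_i]. \tag{4}$$

Hence the sources are linearly independent, and the set (3) has dimension $N-1$. So $\mathbf U$ has rank $N-1$, which gives $\operatorname{range}\mathbf C=\operatorname{range}\mathbf U$. Thus $\mathcal S$ consists of the non-negative vectors in (3). Finally, $\mathbf S\boldsymbol\theta\succeq\mathbf 0$ implies $\boldsymbol\theta\succeq\mathbf 0$ by (4), and the converse holds by (A1). ∎

## 4. ANALYSIS OF THE LINEAR PROGRAMMING METHOD

For a direction $\mathbf r\in\mathbb R^L$, consider

$$p^\star=\min_{\mathbf s\in\mathcal S}\mathbf r^T\mathbf s,\qquad q^\star=\max_{\mathbf s\in\mathcal S}\mathbf r^T\mathbf s. \tag{5}$$

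In the variable $\boldsymbol\alpha$, each problem is an LP with $N-1$ unknowns and $L$ inequalities. We call $\rho_j=\mathbf r^T\mathbf s_j$ the *score* of $\mathbf s_j$.

Suppose that $l$ distinct sources have been *stored*, where $0\le l<N$, and call the others *missing*. The following lemma, proved in the Appendix, is the only probabilistic step.

**Lemma 1.** (No ties) *Assume (A2). Let $\mathbf B\in\mathbb R^{L\times(L-l)}$ be a fixed matrix such that the null space of $\mathbf B^T$ is the span of the stored sources. Let $\mathbf r=\mathbf B\mathbf w$ with $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I_{L-l})$. Then, with probability 1, no missing source has the same score as any other source, stored or missing.*

The CAMNS-LP method of [1] can be stated as follows.

**Given** the pair $(\mathbf C,\mathbf d)$.

**Step 1.** Start with an empty matrix $\hat{\mathbf S}$, $l=0$ and $\mathbf B=\mathbf I_L$.

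**Step 2.** Draw a fresh $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I_{L-l})$ and put $\mathbf r=\mathbf B\mathbf w$.

**Step 3.** Compute any optimal point of each LP in (5).

**Step 4.** *Accept* each of these points if $l=0$ or if its objective value is nonzero. Append the accepted points to $\hat{\mathbf S}$.

**Step 5.** Let $l$ be the number of columns of $\hat{\mathbf S}$.

**Step 6.** Let $\mathbf B$ consist of the last $L-l$ columns of the orthogonal factor in a full QR decomposition of $\hat{\mathbf S}$.

**Step 7.** Stop if $l=N$, and otherwise return to Step 2.

The complexity estimate in [1] charges $O(L^{1.5}(N-1))$ for one LP when $L\gg N$. This is an interior-point operation count with the precision factor suppressed. For a precise reference, Vaidya's algorithm [6] solves a rational LP with $m$ constraints, $n$ variables and input length $b$ bits in
$$O\big(((m+n)n^2+(m+n)^{1.5}n)\,b\big)$$
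arithmetic operations. For $m=L$, $n=N-1$ and $L\ge(N-1)^2$, this is $O(L^{1.5}(N-1)\,b)$. We follow the convention of [1] and make no claim about bit complexity. The convention is used only in the last sentence of the main result.

**Proposition 1.** *Let $N\ge2$ and assume (A1)–(A4). With probability 1, CAMNS-LP stops after at most $N-1$ iterations, and the columns of $\hat{\mathbf S}$ are then $\mathbf s_1,\dots,\mathbf s_N$ in some order. It solves at most $2(N-1)$ LPs, and its remaining steps can be performed in $O(LN^2)$ operations. With each LP charged $O(L^{1.5}(N-1))$ as in [1], its worst-case complexity is $O(L^{1.5}(N-1)^2)$.*

*Proof.* Suppose that an iteration begins with $l<N$ distinct sources as the columns of $\hat{\mathbf S}$. This holds initially, with $l=0$. These columns are linearly independent, so the null space of $\mathbf B^T$ is their span. Hence every stored source has score zero. Conditionally on the earlier draws, the conclusion of Lemma 1 holds with probability 1, and we assume it below.

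By Theorem 1, the objective at a feasible point $\mathbf S\boldsymbol\theta$ is the weighted average $\sum_j\theta_j\rho_j$. So $p^\star$ and $q^\star$ are the smallest and largest scores, and an optimal point puts weight only on sources whose score is the optimal value. Two conclusions follow.

*Every accepted point is a missing source.* Its value is not the score of a stored source, because either nothing is stored or the value is nonzero. It is therefore the score of a missing source $\mathbf s_i$ and, by Lemma 1, of no other source. All the weight lies on $\mathbf s_i$, so the point equals $\mathbf s_i$.

*The two optimal points differ, and at least one is accepted.* Some source is missing and $N\ge2$, so by Lemma 1 the scores are not all equal. Thus $p^\star<q^\star$, and in particular these values are not both zero.

By induction, $\hat{\mathbf S}$ almost surely consists of distinct sources throughout. It gains two columns in the first iteration and at least one in each later iteration. Hence $l=N$ after at most $N-1$ iterations, that is, after at most $2(N-1)$ LPs.

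To bound the remaining work, keep the orthogonal factor in Step 6 as a product of $l$ Householder reflections [7], each of which takes $O(L)$ operations to form or apply. Computing $\mathbf B\mathbf w$ applies these reflections to $\mathbf w$ padded with $l$ leading zeros. Appending a column applies them once and forms one more. Both tasks cost $O(LN)$, as does forming the LP objective and the points $\mathbf C\boldsymbol\alpha+\mathbf d$. Counting a scalar Gaussian draw as one operation, the work outside the LPs totals $O(LN^2)$. Since $N\le2(N-1)$, the final bound follows. ∎

## 5. CONCLUSIONS

We have proved the recovery guarantee for CAMNS-LP under its original assumptions and cost convention. Local dominance supplies both parts of the proof. The sample $\ell_i$ reveals the weight of source $i$, which identifies the feasible set. While source $i$ is missing, the same sample shows that its score almost surely ties with no other. Because stored sources are included in this comparison, the first iteration, the later iterations and the acceptance test need no separate lemmas.

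## 6. APPENDIX: PROOF OF LEMMA 1

Let $\mathbf s_i$ be missing and let $j\ne i$. By (A2), the vector $\mathbf s_i-\mathbf s_j$ is positive at the sample $\ell_i$, where every stored source vanishes. It therefore lies outside the span of the stored sources, so $\mathbf B^T(\mathbf s_i-\mathbf s_j)\ne\mathbf 0$. Consequently

$$\rho_i-\rho_j=\mathbf w^T\mathbf B^T(\mathbf s_i-\mathbf s_j)$$

is Gaussian with positive variance, and it vanishes with probability zero. There are only finitely many pairs $(i,j)$. ∎
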